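# The limit of the iterated bootstrap bandwidth in deconvolution kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap bandwidth of a deconvolving kernel density estimator is computed from a pilot bandwidth. We determine what happens when the selected bandwidth is repeatedly fed back as the pilot. The kernel is of second order, with a regular, decreasing and compactly supported Fourier transform. The characteristic function of the error has a positive, nonincreasing modulus. The iteration turns out to be a majorization-minimization algorithm for an explicit criterion. Once the sample size exceeds a constant depending on the kernel, it converges from every starting point. If the target density has a square integrable second derivative, then with probability tending to one the limit does not depend on the start. This limit is in general not consistent. Nevertheless, under a convexity condition met by normal, Laplace, gamma and stable errors, its mean integrated squared error is asymptotically at most $1.00792$ times the minimum, and this constant is sharp. For ordinary smooth errors we also obtain its limit distribution. If the target is only square integrable, the start matters. The limit from a sufficiently small pilot is asymptotically within a constant factor of the optimum, whereas for ordinary smooth errors the limit from a pilot of the usual size can lose a power of the sample size.

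*Key words and phrases:* bandwidth selection, bootstrap, deconvolution, fixed point, majorization-minimization, pilot bandwidth.

## 1 Introduction

We study the choice of bandwidth for the deconvolving kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990). Delaigle and Gijbels (2001) proposed to minimize a bootstrap estimator of the mean integrated squared error (MISE), built on a preliminary density estimator with a pilot bandwidth $g$. They proved consistency when $g$ is suitably chosen and the search is confined to a neighbourhood of the unknown optimal bandwidth, and they checked their conditions for a class of ordinary smooth errors.

They note that it may seem natural to take $g$ equal to the final bandwidth, and advise against it. Their method, however, turns any pilot into a new bandwidth, which can serve as the next pilot. Does this iteration converge? Does it forget its starting point? How much is lost by using its limit?

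For error free data, repeating the bootstrap step was suggested by Faraway and Jhun (1990), and Scott, Tapia and Thompson (1977) iterated the asymptotic formula for the optimal bandwidth. Taylor (1989) put $g=h$ inside the criterion before minimizing over $h$, which gives a different rule. Pilots depending on $h$ were studied by Jones, Marron and Park (1991), Hall, Marron and Park (1992) and Chacón, Montanero and Nogales (2008). Bernacchia and Pigolotti (2011) applied a self-consistency principle to the whole kernel, and Loader (1999) stressed the sensitivity of plug-in rules to the pilot. The standard method without a pilot is cross-validation. Its asymptotic optimality for ordinary smooth errors is treated by Hesse (1999) and Youndjé and Wells (2008), and its instability in deconvolution is illustrated by Kent (2024). We know of no convergence or efficiency theorem for the iterated bootstrap, with or without measurement error.

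We answer the three questions under monotonicity conditions on the Fourier transforms of the kernel and the error. The iteration descends an explicit criterion and, apart from very small samples, converges. For targets with a square integrable second derivative, the limit is unique with probability tending to one and is asymptotically within 5% of the optimal bandwidth. Under a further convexity condition on the error, it loses asymptotically less than 0.8% in MISE. The search runs over all positive bandwidths, and normal errors are covered. For ordinary smooth errors a known constant removes the inconsistency. For Laplace errors and the kernel of Delaigle and Gijbels, the asymptotic standard deviation of the limit is about 27 times smaller than that of cross-validation. For targets that are only square integrable, the iteration started from a sufficiently small pilot stays asymptotically within a constant factor of the optimum.

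Section 2 sets out the estimator, and Section 3 the iteration and its criterion. Section 4 contains the conditions and results. Section 5 evaluates the constants for a standard kernel. The proofs are in the Appendix.

## 2 Deconvolving kernel estimator

We observe i.i.d. copies $Y_1,\dots,Y_n$ of $Y=X+Z$. Here $X$ has an unknown density $f_X$, and $Z$ is independent of $X$ with a known distribution. The case $Z=0$ is allowed. Let $\varphi_X,\varphi_Y,\varphi_Z$ be the characteristic functions, and let $\widehat\varphi(t)=n^{-1}\sum_je^{itY_j}$. For a kernel $K$ with real, even Fourier transform $\varphi_K$, the estimator $\widehat f_X(\cdot;h)$ is the function with Fourier transform $\varphi_K(ht)\widehat\varphi(t)/\varphi_Z(t)$.

Write $\kappa$ for the restriction of $\varphi_K$ to $[0,\infty)$, put $w=|\varphi_Z|^{-2}$, and let $R(f)=\int_{\mathbb R}f^2$. Integrals without limits are over $(0,\infty)$. With $\ell_n(k)=(1-k)^2-k^2/n$, Parseval's identity gives
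$$
\mathrm{MISE}(h)=V(h)+\frac1\pi\int\ell_n\{\kappa(ht)\}|\varphi_X(t)|^2dt,\qquad V(h)=\frac1{\pi n}\int\kappa^2(ht)w(t)\,dt. \tag{2.1}
$$
Let $h_n$ be any minimizer of (2.1) over $(0,\infty)$. As in Delaigle and Gijbels (2001), a random bandwidth $\widehat h$ is assessed through the value of the function (2.1) at $\widehat h$. We write
$$
\mathcal L(\widehat h)=\mathrm{MISE}(\widehat h)/\mathrm{MISE}(h_n).
$$

## 3 Iterated bootstrap selection of the bandwidth

### 3.1 The bootstrap map

Replacing $f_X$ by $\widehat f_X(\cdot;g)$ in (2.1) gives the criterion of Delaigle and Gijbels (2001), with the same kernel at both stages:
$$
\mathrm{MISE}^*(h;g)=V(h)+\frac1\pi\int\ell_n\{\kappa(ht)\}\,\kappa^2(gt)\,|\widehat\varphi(t)|^2w(t)\,dt. \tag{3.1}
$$
Let $\tau(g)$ be its smallest global minimizer over $h\in(0,\infty)$. The *iterated bootstrap* is the sequence $g_{k+1}=\tau(g_k)$, started from some $g_0>0$. We call $h$ *self-piloting* if it is a global minimizer of $\mathrm{MISE}^*(\cdot;h)$.

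### 3.2 The criterion behind the iteration

Define
$$
Q(h)=V(h)-\frac1\pi\int\Big\{\frac23\kappa^3(ht)-\frac{n-1}{2n}\kappa^4(ht)\Big\}|\widehat\varphi(t)|^2w(t)\,dt. \tag{3.2}
$$
Differentiation shows that $Q'(h)$ is the derivative of (3.1) with respect to $h$, evaluated at $g=h$. Let $\mathcal S_n=\{h>0:Q'(h)=0\}$.

To interpret $Q$, put $G(k)=2k^3/3-k^4/2$ and
$$
v(k)=k^2-G(k)=k^2\Big\{\frac79+\frac12\Big(k-\frac23\Big)^2\Big\},\qquad
b(k)=\frac16-G(k)=(1-k)^2\,\frac{1+2k+3k^2}{6}. \tag{3.3}
$$
Since $\mathrm E|\widehat\varphi|^2\approx|\varphi_Y|^2+n^{-1}$, the function $Q$ estimates, up to an additive constant, a distorted MISE. The variance weight $k^2$ is replaced by $v(k)$ and the bias weight $(1-k)^2$ by $b(k)$. On $[0,1]$ the two distortion factors lie in $[7/9,1]$ and $[1/6,1]$ respectively, whatever the error distribution. The universal constants below come from these two ranges.

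We shall also use the functions
$$
\zeta(u)=-2u\kappa'(u)\kappa(u),\qquad \psi=\zeta\kappa(1-\kappa),\qquad \psi_1=\zeta\kappa^2 .
$$

## 4 Convergence and efficiency of the iterated bootstrap

**Condition A:**

(A1) $f_X$ is square integrable;

(A2) $R(f_X'')=\pi^{-1}\int t^4|\varphi_X(t)|^2dt<\infty$.

**Condition B:** $\kappa$ vanishes on $[1,\infty)$ and is three times continuously differentiable on $[0,1]$. Moreover $\kappa(0)=1$, $\kappa'(0)=\kappa'(1)=0$, $\kappa''(0)=-\mu<0$, and $\kappa'<0$ on $(0,1)$.

**Condition C:**

(C1) $|\varphi_Z|$ is positive and nonincreasing on $[0,\infty)$;

(C2) $x\mapsto\log w(e^x)$ is convex;

(C3) $t^\beta|\varphi_Z(t)|\to d\in(0,\infty)$ as $t\to\infty$, for some $\beta\ge0$;

(C4) $w(ct)/w(t)\to\infty$ as $t\to\infty$, for every $c>1$.

Conditions (A1), B and (C1) are assumed throughout. The others are imposed only where stated. Conditions (C3) and (C4) describe the ordinary smooth and the supersmooth case, respectively.

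### 4.1 Convergence results

The first theorem holds sample by sample. Let $n_0=\int(\zeta-\psi_1)/\int\psi$, which depends only on $K$.

**Theorem 1.** *Suppose that $n>n_0$ and that the observations are distinct.*

*(i) The set $\mathcal S_n$ has a smallest element $h_-$ and a largest element $h_+$. We have $Q'<0$ on $(0,h_-)$ and $Q'>0$ on $(h_+,\infty)$.*

*(ii) For all $g,h>0$,*
$$
Q(h)-Q(g)\le\mathrm{MISE}^*(h;g)-\mathrm{MISE}^*(g;g). \tag{4.1}
$$
*Every global minimizer of $Q$ is self-piloting, and every self-piloting bandwidth belongs to $\mathcal S_n$.*

*(iii) The map $\tau$ is well defined and nondecreasing. For every $g_0>0$, the sequence $g_k$ converges monotonically to a self-piloting bandwidth $\widehat h(g_0)$. If $g_0\le h_-$, then $\widehat h(g_0)$ minimizes $Q$ over $(0,\widehat h(g_0)]$.*

Inequality (4.1) says that the iterated bootstrap is a majorization-minimization algorithm for $Q$, in the sense of Hunter and Lange (2004).

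### 4.2 Smooth target densities

Define
$$
\Gamma(\rho,a)=a\rho^{a-1}+(1-a)\rho^a,\qquad
\rho_\beta=\frac{\int v\{\kappa(u)\}u^{2\beta}du}{\int\kappa^2(u)u^{2\beta}du},
$$
and
$$
\Gamma_0=\max_{0\le a\le1}\Gamma(7/9,a)=\frac{(9/7)^{7/2}}{(7e/2)\log(9/7)}=1.00791\ldots
$$
The last number is the ratio of Specht (1960), evaluated at $9/7$.

**Theorem 2.** *Assume (A2). With probability tending to one, $\mathcal S_n$ consists of a single point $\widehat h$, so that $\widehat h(g_0)=\widehat h$ for all $g_0>0$. Furthermore:*

*(i) $(7/9)^{1/5}-o_P(1)\le\widehat h/h_n\le1+o_P(1)$.*

*(ii) Under (C2), $\mathcal L(\widehat h)\le\Gamma_0+o_P(1)$.*

*(iii) Under (C3),*
$$
\widehat h/h_n\xrightarrow{P}\rho_\beta^{1/(2\beta+5)},\qquad
\mathcal L(\widehat h)\xrightarrow{P}\Gamma\Big(\rho_\beta,\frac4{2\beta+5}\Big).
$$

*(iv) Under (C4), $\widehat h/h_n\xrightarrow{P}1$. If (C2) also holds, $\mathcal L(\widehat h)\xrightarrow{P}1$.*

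*Over the class of kernels and errors considered, neither $(7/9)^{1/5}$ nor $\Gamma_0$ can be improved.*

**Remark 1.** The number $\rho_\beta$ does not depend on $f_X$. Hence $\rho_\beta^{-1/(2\beta+5)}\widehat h$ under (C3), and $\widehat h$ itself under (C4), are consistent bootstrap selectors. They need no choice of pilot and no search interval.

We next compare the variability of $\widehat h$ with that of cross-validation, whose criterion is
$$
\mathrm{CV}(h)=\frac1\pi\int\Big\{\kappa^2(ht)|\widehat\varphi(t)|^2-2\kappa(ht)\frac{n|\widehat\varphi(t)|^2-1}{n-1}\Big\}w(t)\,dt .
$$
Put $\psi_c(u)=-2u\kappa'(u)\{1-\kappa(u)\}$, so that $\psi=\kappa^2\psi_c$.

**Theorem 3.** *Assume (A2) and (C3). There is a nonrandom sequence $\widetilde h_n\sim\rho_\beta^{1/(2\beta+5)}h_n$ such that*
$$
\widetilde h_n^{-1/2}\Big(\frac{\widehat h}{\widetilde h_n}-1\Big)\xrightarrow{D}
N\left(0,\ \frac{2\pi R(f_Y)\int\psi^2(u)u^{4\beta}du}{\{(2\beta+5)\rho_\beta\int\zeta(u)u^{2\beta}du\}^2}\right).
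$$
*Suppose also that $\kappa''(1)=0$, and let $\widehat h_c$ be a stationary point of $\mathrm{CV}$ with $\widehat h_c/h_n\xrightarrow{P}1$. Then the same statement holds for $\widehat h_c$, with $\psi$ replaced by $\psi_c$ and $\rho_\beta$ by $1$.*

For $Z=0$, the statement about cross-validation goes back to Hall and Marron (1987). The factor $\kappa^2$ in $\psi$ suppresses the highest frequencies, where the empirical characteristic function is most amplified by deconvolution.

### 4.3 Square integrable target densities

Without (A2) there may be several self-piloting bandwidths. Let
$$
C_K=\sup_{0<u<1}\frac{\psi(u)}{\{1-\kappa(u)\}^2}.
$$
This constant is finite, and letting $u\to0$ shows that $C_K\ge4$.

**Theorem 4.** *Let $f_X$ be any square integrable density.*

*(i) Any global minimizer $\widehat h_Q$ of $Q$ satisfies $\mathcal L(\widehat h_Q)\le6+o_P(1)$.*

*(ii) If the nonrandom starting value $g_0=g_{0,n}$ satisfies $\liminf V(g_0)>0$, then*
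$$
\mathcal L\{\widehat h(g_0)\}\le1+9C_K/7+o_P(1).
$$

Since $V$ is a known function, a valid start is obtained by solving $V(g_0)=1$. The next theorem shows that a pilot of the usual size will not do.

**Theorem 5.** *There is a bounded continuous density $f_X$ with the following properties.*

*(i) Assume (C3) and let $\gamma<16/(2\beta+5)^2$. Along a subsequence of sample sizes, with probability tending to one,*
$$
\mathcal L\{\widehat h(g_0)\}\ge n^\gamma\qquad\text{for all }g_0\ge n^{-1/(2\beta+5)} .
$$

*(ii) Let $Z=0$ and $\eta>0$. There is a kernel satisfying Condition B such that $P\{\mathcal L(\widehat h_Q)\ge6-\eta\}\to1$ along a subsequence.*

Thus the constant 6 is sharp over kernels. We do not claim that the constant in Theorem 4(ii) is sharp.

### 4.4 Verifying Condition C

For normal, Cauchy and other stable errors, $|\varphi_Z(t)|=\exp(-c|t|^\alpha)$. Then $\log w(e^x)=2ce^{\alpha x}$, so (C1), (C2) and (C4) hold.

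For gamma and symmetrized gamma errors, $|\varphi_Z(t)|=(1+ct^2)^{-\beta/2}$. This includes the Laplace distribution ($\beta=2$) and the error free case ($\beta=0$). Then $\log w(e^x)=\beta\log(1+ce^{2x})$, so (C1), (C2) and (C3) hold.

Conditions (C1) and (C2) are preserved when independent errors are added. Errors whose characteristic function has zeros are not covered.

## 5 Numerical examples

Consider the kernel with $\kappa(u)=(1-u^2)^3$ on $[0,1]$, used in the simulations of Delaigle and Gijbels (2001). It satisfies Condition B and $\kappa''(1)=0$. We find $n_0=3.33\ldots$, so Theorem 1 applies for $n\ge4$. With $s=1-u^2$,
$$
\psi/(1-\kappa)^2=12s^8/(1+s+s^2).
$$
Hence $C_K=4$, and the constant in Theorem 4(ii) is $43/7$.

All integrals in Theorems 2 and 3 reduce to beta integrals, and Table 5.1 gives the resulting limits. Its last column is the ratio of the asymptotic standard deviations of the relative errors of $\widehat h$ and $\widehat h_c$, namely
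$$
\Big\{\rho_\beta^{1/(2\beta+5)-2}\int\psi^2u^{4\beta}du\Big/\int\psi_c^2u^{4\beta}du\Big\}^{1/2}.
$$

| $\beta$ | $\rho_\beta$ | $\lim\widehat h/h_n$ | $\lim\mathcal L(\widehat h)$ | s.d. ratio |
|---|---|---|---|---|
| 0 (no error) | 0.809 | 0.959 | 1.0034 | 0.154 |
| 1 (exponential) | 0.806 | 0.970 | 1.0057 | 0.073 |
| 2 (Laplace) | 0.826 | 0.979 | 1.0046 | 0.036 |
| 4 | 0.873 | 0.990 | 1.0020 | 0.011 |

*Table 5.1: Asymptotic constants, valid for every target satisfying (A2).*

The last column compares the fluctuations of each selector about its own centring sequence. It makes no comparison with pilot-based rules that exploit further derivatives of $f_X$.

## A Appendix

Write $\partial=h\,d/dh$. The letters $c,C$ denote positive constants that may depend on $K$, $\varphi_Z$ and $f_X$, but not on $n$ or $h$. We use the notation
$$
\begin{aligned}
D(h)&=\frac1{\pi n}\int\zeta(ht)w(t)\,dt, & \widetilde D(h)&=\frac1{\pi n}\int(\zeta-\psi)(ht)w(t)\,dt,\\
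B(h)&=\frac1\pi\int\{1-\kappa(ht)\}^2|\varphi_X(t)|^2dt, & \widetilde B(h)&=\frac1\pi\int b\{\kappa(ht)\}|\varphi_X(t)|^2dt,\\
S(h)&=\frac1\pi\int\psi(ht)|\varphi_X(t)|^2dt, & \widetilde V(h)&=\frac1{\pi n}\int v\{\kappa(ht)\}w(t)\,dt,\\
A_0(T)&=\int_0^Tt^4|\varphi_X(t)|^2dt, & A(h)&=h^4A_0(1/h).
\end{aligned}
$$
Put also $N=V+B$ and $\widetilde N=\widetilde V+\widetilde B$. Differentiation gives $\partial V=-D$, $\partial\widetilde N=S-\widetilde D$ and
$$
\partial Q(h)=\frac1\pi\int(\psi+\psi_1/n)(ht)\,|\widehat\varphi(t)|^2w(t)\,dt-D(h). \tag{A.1}
$$
The functions $\zeta,\psi,\psi_1$ are continuously differentiable on $[0,\infty)$, so $Q$ is twice continuously differentiable.

### A.1 Preliminary lemmas

**Lemma A.1.** *The functions $hV$, $hD$ and $h\widetilde D$ are nonincreasing. The function $B$ is positive and nondecreasing, with $B(0+)=0$. For all $h>0$,*
$$
\frac c{nh}\le V\le D,\qquad \tfrac79D\le\widetilde D\le D,\qquad \tfrac16N\le\widetilde N\le N,
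$$
$$
S\le C_KB,\qquad A(h)+\int_0^hA(s)\frac{ds}s\le CB(h),\qquad B\le\mathrm{MISE}\le N\le\mathrm{MISE}+ChV,
$$
*and*
$$
\int_0^1\kappa(u)\{\kappa(u)+|\kappa'(u)|\}\,w(u/h)\,du\le CnhD(h). \tag{A.2}
$$

*Proof.* Substitute $u=ht$ and recall that $w\ge1$ is nondecreasing. This gives the monotonicity of $hV$, $hD$ and $h\widetilde D$, and the lower bound on $V$. The inequality $V\le D$ is equivalent to $\partial(hV)\le0$.

Let $m(u)=uw(u/h)$, which is nondecreasing. We have $\zeta=-u(\kappa^2)'$ and $\zeta-\psi=-u\{v(\kappa)\}'$. Integration by parts therefore yields
$$
\pi nhD=\int_0^1\kappa^2\,dm,\qquad \pi nh\widetilde D=\int_0^1v(\kappa)\,dm .
$$
The bounds on $\widetilde D$ and $\widetilde N$ now follow from (3.3).

The properties of $B$ and the bound on $S$ are immediate. The bounds on $A$ follow from $1-\kappa(u)\ge c\min(u,1)^2$. The function $B$ is the integrated squared bias, and $0\le N-\mathrm{MISE}\le R(f_X)/n\le ChV$. Finally, $|\kappa'|\le C(\kappa+u|\kappa'|)$ on $[0,1]$, so the integral in (A.2) is at most $Cnh(V+D)$. □

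**Lemma A.2.** *Let $\chi\in C^1[0,1]$ with $\chi(1)=0$. Let $m\ge0$ be continuous and nondecreasing, and let $\Delta$ be absolutely continuous with $\Delta(0)=0$. Then*
$$
\Big|\int_0^{1/h}\chi(ht)m(t)\,d\Delta(t)\Big|\le2\sup_{T\le1/h}|\Delta(T)|\int_0^1|\chi'(u)|\,m(u/h)\,du .
$$

*Proof.* Write $\chi(ht)=-\int_{ht}^1\chi'$ and exchange the integrals. Integration by parts gives $|\int_0^Tm\,d\Delta|\le2m(T)\sup_{[0,T]}|\Delta|$, and we apply this with $T=u/h$. □

Let $\xi=\sqrt n(\widehat\varphi-\varphi_Y)$, and define
$$
W(T)=\int_0^T|\xi|^2dt,\qquad U(T)=\int_0^Tt^2w^{1/2}\,\mathrm{Re}(\overline\varphi_Y\xi)\,dt .
$$

**Lemma A.3.** *There are random variables $\Xi_n\ge1$ with $\Xi_n=O_P(1)$ such that, for all $s\ge1$,*
$$
\sup_{T\le s}|W(T)-T|\le\Xi_ns^{3/4},\qquad \sup_{T\le s}|U(T)|\le\Xi_nA_0(s)^{1/2}s^{7/16}.
$$

*Proof.* Let $T\ge1$ and $e_j(t)=e^{itY_j}-\varphi_Y(t)$, so that $W(T)=n^{-1}\sum_{i,j}\int_0^Te_i\overline e_j\,dt$. By (A1), $\varphi_Y$ is square integrable.

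The diagonal part of the sum differs from $T$ by at most $3\int_0^T|\varphi_Y|\le CT^{1/2}$. The off-diagonal part is a degenerate $U$-statistic, with variance at most
$$
2\int_0^T\!\!\int_0^T|\varphi_Y(s-t)-\varphi_Y(s)\overline{\varphi_Y(t)}|^2ds\,dt\le CT .
$$
Hence $\mathrm E\{W(T)-T\}^2\le CT$.

Next let $q=t^2w^{1/2}\overline\varphi_Y$, so that $\int_0^T|q|^2=A_0(T)$. By Young's inequality,
$$
\mathrm EU(T)^2\le\int_0^T\!\!\int_0^Tq(s)\overline{q(t)}\varphi_Y(s-t)\,ds\,dt\le A_0(T)\int_{-T}^T|\varphi_Y|\le CA_0(T)T^{1/2}.
$$

With $T_j=j^4$, it follows that
$$
\Theta^2=\sum_{j\ge1}\Big[\frac{\{W(T_j)-T_j\}^2}{T_j^{3/2}}+\frac{U(T_j)^2}{A_0(T_j)T_j^{7/8}}\Big]
$$
has expectation at most $C\sum(j^{-2}+j^{-3/2})$, uniformly in $n$.

It remains to interpolate. The function $W$ is nondecreasing and $T_{j+1}-T_j\le15T_j^{3/4}$. For $T\in[T_j,T_{j+1}]$, the Cauchy–Schwarz inequality gives
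$$
|U(T)-U(T_j)|^2\le A_0(T)\{W(T_{j+1})-W(T_j)\}\le C(1+\Theta)A_0(T)T_j^{3/4}.
$$
For $T\le1$ we have $W(T)\le1+\Theta$ and $U(T)^2\le A_0(T)(1+\Theta)$. So we may take $\Xi_n=C(1+\Theta)$. □

**Lemma A.4.** *For all $h\le1$,*
$$
|\partial Q-S+\widetilde D|+|\partial^2Q-\partial S+\partial\widetilde D|\le C\,\Xi_n\,(h^{1/16}+n^{-1})(D+A).
$$

*Proof.* First note that on $[0,1]$,
$$
\kappa'(u)^2=-2\int_u^1\kappa'\kappa''\le C\kappa(u).
$$
Also $\kappa'=O(u)$ and $1-\kappa=O(u^2)$ near zero. Differentiating $\psi=-2u\kappa'\kappa^2(1-\kappa)$ twice, we see that both $\chi=\psi$ and $\chi=u\psi'$ belong to $C^1[0,1]$ and satisfy
$$
|\chi|\le Cu^4\kappa^2,\qquad |\chi'|\le Cu^3\kappa(\kappa+|\kappa'|). \tag{A.3}
$$
For either function, expanding $|\widehat\varphi|^2$ gives
$$
\int\chi(ht)|\widehat\varphi|^2w\,dt=\int\chi(ht)|\varphi_X|^2dt+\frac1n\int\chi(ht)w\,dt+E_1+E_2,
$$
where, with $\chi_0(u)=\chi(u)/u^2$,
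$$
E_1=\frac1n\int\chi(ht)w(t)\,d\{W(t)-t\},\qquad E_2=\frac{2h^2}{\sqrt n}\int\chi_0(ht)w^{1/2}(t)\,dU(t).
$$
Lemmas A.2 and A.3, together with (A.2), give
$$
|E_1|\le C\Xi_nh^{1/4}D. \tag{A.4}
$$
By (A.3), $|\chi_0'|\le C\kappa$. Hence $\int_0^1|\chi_0'|w^{1/2}(u/h)\,du\le C(nhV)^{1/2}$ by the Cauchy–Schwarz inequality. The same two lemmas now give
$$
|E_2|\le C\Xi_nh^{1/16}(VA)^{1/2}\le C\Xi_nh^{1/16}(D+A).
$$

It remains to treat the terms with $\psi_1$ and $u\psi_1'$, which are both bounded in modulus by $C\kappa^2$. Use $|\widehat\varphi|^2\le2|\varphi_Y|^2+2|\xi|^2/n$, then Lemma A.2 with $\chi=\kappa^2$ and $\Delta=W$, then (A.2). This gives
$$
\frac1n\int\kappa^2(ht)|\widehat\varphi|^2w\,dt\le\frac Cn+\frac{C\Xi_nD}{n}\le C\Xi_n(h+n^{-1})D. \tag{A.5}
$$
Substituting these bounds in (A.1) and in its derivative proves the lemma. □

**Lemma A.5.** *There is a sequence $\delta_n\to0$ such that $h_n\le\delta_n$ and $P\{Q'>0\text{ on }[\delta_n,\infty)\}\to1$.*

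*Proof.* Choose $t_0>0$ with $|\varphi_Y|>3/4$ on $[0,t_0]$. By the uniform law of large numbers, $|\widehat\varphi|\ge1/2$ on $[0,t_0]$ with probability tending to one. On this event, for fixed $\delta>0$ and all $h\ge\delta$, (A.1) gives
$$
h\,\partial Q(h)\ge\frac1{4\pi}\int_0^{\delta t_0}\psi(u)\,du-\frac{Cw(1/\delta)}n ,
$$
which is positive for large $n$.

For fixed $h$ we have $\mathrm{MISE}(h)\to B(h)$, so $\inf\mathrm{MISE}\to0$. Since $\mathrm{MISE}(h)\ge B(\delta)>0$ for $h\ge\delta$, it follows that $h_n\to0$. A diagonal argument gives $\delta_n$. □

The sequence $\delta_n$ may be replaced by any larger sequence tending to zero. On $(0,\delta_n]$, the bound in Lemma A.4 is $o_P(1)(D+A)$, uniformly in $h$.

### A.2 Proof of Theorem 1

*Proof of statement (i).* As $h\to\infty$, (A.1) gives
$$
h\,\partial Q(h)\to\pi^{-1}\int\{\psi-(\zeta-\psi_1)/n\}\,du,
$$
which is positive because $n>n_0$. For small $h$, note that
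$$
\Delta(T)=\int_0^T(n|\widehat\varphi|^2-1)\,dt=\frac1n\sum_{i\ne j}\frac{\sin\{T(Y_i-Y_j)\}}{Y_i-Y_j}
$$
is bounded in $T$. Apply Lemma A.2 with $\chi=\psi+\psi_1/n$, and use (A.2) and $\psi_1\le\zeta$. For the given sample, as $h\to0$, we obtain
$$
\partial Q\le-\widetilde D+D/n+O(hD)\le-\{7/9-1/n-O(h)\}D .
$$
Since $\zeta-\psi_1\ge2\psi$, we have $n>n_0\ge2$, so this is negative for small $h$. The continuity of $Q'$ gives (i).

*Proof of statement (ii).* Write $M=\mathrm{MISE}^*$, and let $M_1$ be its derivative in the first argument. Both $\ell_n$ on $[0,1]$ and $\kappa$ are nonincreasing. So (3.1) shows that
$$
M_1(h;g)\text{ is nonincreasing in }g,\qquad M_1(h;h)=Q'(h). \tag{A.6}
$$
Thus $M_1(s;g)\ge Q'(s)$ for $s\ge g$, and $M_1(s;g)\le Q'(s)$ for $s\le g$. Integrating from $g$ to $h$ gives (4.1).

If $g$ minimizes $Q$, then (4.1) shows that $g$ minimizes $M(\cdot;g)$. If $g$ minimizes $M(\cdot;g)$, then $Q'(g)=M_1(g;g)=0$.

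*Proof of statement (iii).* We have $M(h;g)\to\infty$ as $h\to0$. As $h\to\infty$,
$$
h\big[M(h;g)-R\{\widehat f_X(\cdot;g)\}\big]\to\pi^{-1}\int(\kappa^2-2\kappa)\,du<0 .
$$
Hence $\tau(g)$ exists. The same argument shows that $h_n$ exists.

Monotonicity follows by the argument of Topkis (1978). Let $g<g'$ and suppose that $\tau(g')<\tau(g)$. By (A.6) and the definition of $\tau(g)$,
$$
M\{\tau(g);g'\}-M\{\tau(g');g'\}\le M\{\tau(g);g\}-M\{\tau(g');g\}<0,
$$
which contradicts the definition of $\tau(g')$. So $\tau$ is nondecreasing, and $g_k$ is monotone.

Let $h=\tau(g)$, so that $M_1(h;g)=0$. If $h\ge g$, then (A.6) gives $Q'(h)\le0$, and so $h\le h_+$. If $h\le g$, it gives $h\ge h_-$ in the same way. Therefore all the $g_k$ lie in $[\min(g_0,h_-),\max(g_0,h_+)]$, and the sequence converges. Letting $k\to\infty$ in $M(g_{k+1};g_k)\le M(h;g_k)$ shows that the limit is self-piloting.

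If $g_0\le h_-$, the sequence is nondecreasing. For $h\in[g_k,g_{k+1}]$, (A.6) gives
$$
Q(g_{k+1})-Q(h)\le M(g_{k+1};g_k)-M(h;g_k)\le0 .
$$
Since $Q$ also decreases on $(0,g_0]$, the last assertion follows. □

### A.3 Proof of Theorem 2

Let $B_0(h)=\mu^2R(f_X'')h^4/4$. As $u\to0$ we have $1-\kappa\sim\mu u^2/2$, $\psi\sim\mu^2u^4$ and $u\psi'\sim4\mu^2u^4$. By (A2) and dominated convergence, as $h\to0$,
$$
B\sim B_0,\qquad S\sim\partial B\sim4B_0,\qquad \partial S\sim16B_0,\qquad A=O(B_0). \tag{A.7}
$$

*Uniqueness.* Lemma A.1 gives $-\partial\widetilde D\ge\widetilde D\ge7D/9$. By Lemma A.4, uniformly on $(0,\delta_n]$,
$$
\partial^2Q\ge16B_0+7D/9-o_P(1)(D+B_0).
$$
So with probability tending to one, $Q$ is strictly convex in $\log h$ on $(0,\delta_n]$ and has positive derivative beyond $\delta_n$. By Theorem 1(i), it then has exactly one stationary point.

*Proof of statement (i).* Put $\Phi=4B_0/D$ and $\rho(h)=\widetilde D(h)/D(h)\in[7/9,1]$. We have $\partial\,\mathrm{MISE}=\partial B-D+O(n^{-1})$ and $n^{-1}\le ChD$. Together with Lemma A.4 and (A.7), the two first order conditions give
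$$
\Phi(h_n)\to1,\qquad \Phi(\widehat h)=\rho(\widehat h)+o_P(1). \tag{A.8}
$$
The function $\Phi(h)/h^5$ is nondecreasing by Lemma A.1. Hence $(\widehat h/h_n)^5$ lies between $1$ and $\Phi(\widehat h)/\Phi(h_n)$, which proves (i).

*Proof of statement (ii).* We have $\pi nV(e^x)=e^{-x}\int\kappa^2(u)w(ue^{-x})\,du$. By (C2) and Hölder's inequality, $\log V(e^x)$ is convex in $x$. With $r=D(\widehat h)/V(\widehat h)$, it follows that
$$
V(\widehat he^y)\ge V(\widehat h)e^{-ry}\qquad\text{for all real }y.
$$
Let $a=4/(r+4)$, so that $ra=4(1-a)$. The weighted arithmetic-geometric mean inequality gives, for every $h>0$,
$$
V(h)+B_0(h)\ge\{V(\widehat h)/a\}^a\{B_0(\widehat h)/(1-a)\}^{1-a}.
$$
Moreover $B_0(\widehat h)/V(\widehat h)=\Phi(\widehat h)(1-a)/a$, and $\mathrm{MISE}\sim V+B_0$ uniformly on $(0,\delta_n]$. Therefore
$$
\mathcal L(\widehat h)\le\{1+o_P(1)\}\,\Gamma\{\Phi(\widehat h),a\}. \tag{A.9}
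$$
The function $\Gamma$ is uniformly continuous on $[1/2,2]\times[0,1]$, and it is nonincreasing in $\rho$ for $\rho\le1$. By (A.8), the right side of (A.9) is at most $\max_a\Gamma(7/9,a)+o_P(1)$.

The maximum is attained where $7/9+2a/9=(2/9)/\log(9/7)$, that is, at $a_0=0.479\ldots$. Substitution gives the stated formula for $\Gamma_0$.

*Proof of statement (iii).* Let $r=2\beta+1$. Under (C3), $h^{2\beta}w(u/h)\to d^{-2}u^{2\beta}$ boundedly on $(0,1]$. Dominated convergence and integration by parts give, as $h\to0$,
$$
V\sim c/(nh^r),\qquad D\sim rV,\qquad \widetilde D\sim\rho_\beta D,\qquad -\partial\widetilde D\sim r\widetilde D,\qquad-\partial D\sim rD. \tag{A.10}
$$
Thus $\Phi(h)$ is asymptotically proportional to $nh^{r+4}$, and (A.8) gives $(\widehat h/h_n)^{r+4}\xrightarrow{P}\rho_\beta$. At $h_n$, the terms $V$ and $B_0$ account asymptotically for fractions $a=4/(r+4)$ and $1-a$ of the MISE. This gives the limit of $\mathcal L(\widehat h)$.

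*Proof of statement (iv).* The quantity $1-\rho(h)$ is the mean of $\kappa(1-\kappa)$ under the probability density proportional to $\zeta(u)w(u/h)$ on $[0,1]$. For fixed $0<u_0<u_1<1$, this density gives the interval $[0,u_0]$ a mass of order at most $w(u_0/h)/w(u_1/h)$, which tends to zero. Hence $\rho(h)\to1$ and $\Phi(\widehat h)\xrightarrow{P}1$. The claims follow from the proof of (i) and from (A.9), since $\Gamma(1,a)=1$.

*Sharpness.* Take kernels satisfying Condition B for which $\kappa$ tends to $2/3$ pointwise on $(0,1)$. Then $\rho_\beta\to7/9$ for every $\beta$. Now apply (iii) with $\varphi_Z(t)=(1+t^2)^{-\beta/2}$. The choice $\beta=0$ gives the constant in (i). The choice $4/(2\beta+5)=a_0$ gives the constant in (ii). □

### A.4 Proof of Theorem 3

By (A.7), the function $S-\widetilde D$ is increasing on a fixed interval $(0,\delta]$. For large $n$ it has a unique zero $h=\widetilde h_n$ there. By (A.10), $\widetilde h_n\sim\rho_\beta^{1/(2\beta+5)}h_n$. At this point,
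$$
D\asymp h^4\asymp n^{-1}h^{-2\beta-1}.
$$
Let $\Lambda(y)=\pi^{-1}\int\psi(ht)w(t)\cos(ty)\,dt$. Then $\mathrm E\Lambda(Y_1-Y_2)=S(h)$, and (A.1) and (A.5) give
$$
\partial Q(h)=n^{-2}\sum_{i\ne j}\{\Lambda(Y_i-Y_j)-S(h)\}+o_P(h^{1/2}D).
$$
We apply the Hoeffding decomposition to this sum. Note that $f_Y$ is bounded, since (A2) makes $\varphi_X$ integrable.

*The linear part.* Its variance is at most
$$
\frac Cn\int\psi^2(ht)w|\varphi_X|^2dt\le\frac{Ch^{4-2\beta}}n\int\frac{\psi^2(ht)}{(ht)^4}\,t^4|\varphi_X|^2dt=o(hD^2),
$$
by dominated convergence.

*The degenerate part.* Let $H(y,z)$ be the doubly centred version of $\Lambda(y-z)$. The integral operators on $L^2(f_Y)$ with kernels $\Lambda(y-z)$ and $H$ have norm at most
$$
\|f_Y\|_\infty\sup_t\psi(ht)w(t)=O(h^{-2\beta}).
$$
Also $\|H\|_\infty=O(h^{-2\beta-1})$. The functions $h^{2\beta+1}\Lambda(h\,\cdot)$ converge in $L^2$. The density of $Y_1-Y_2$ is bounded and continuous, with value $R(f_Y)$ at zero. Hence
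$$
\mathrm EH^2=\mathrm E\Lambda^2(Y_1-Y_2)+O(h^{-4\beta})\sim\frac{R(f_Y)}{\pi d^4h^{4\beta+1}}\int\psi^2u^{4\beta}du .
$$

Put $H_2(y,z)=\mathrm E\{H(Y_1,y)H(Y_1,z)\}$. Theorem 1 of Hall (1984) states that, for a symmetric degenerate kernel $H$ depending on $n$, the sum $\sum_{i<j}H(Y_i,Y_j)$ is asymptotically $N(0,n^2\mathrm EH^2/2)$ provided that
$$
(\mathrm EH_2^2+n^{-1}\mathrm EH^4)/(\mathrm EH^2)^2\to0 .
$$
Here $\mathrm EH_2^2\le Ch^{-4\beta}\mathrm EH^2$ by the operator bound, and $\mathrm EH^4\le\|H\|_\infty^2\mathrm EH^2$. So the ratio is $O\{h+(nh)^{-1}\}$, and $\partial Q(h)$ is asymptotically $N(0,2n^{-2}\mathrm EH^2)$.

*Conclusion.* By Lemma A.4, (A.7) and (A.10),
$$
\partial^2Q=\{2\beta+5+o_P(1)\}\widetilde D(h)
$$
uniformly between $h$ and $\widehat h$. Also
$$
\widetilde D(h)\sim(\pi nd^2h^{2\beta+1})^{-1}\rho_\beta\int\zeta u^{2\beta}du .
$$
The mean value theorem, applied to $\partial Q$ as a function of $\log h$, gives the first assertion.

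*Cross-validation.* We have
$$
\partial\,\mathrm{CV}(h)=\frac1\pi\int\Big\{\psi_c(ht)-\frac{2ht\,\kappa'(ht)}{n-1}\Big\}\Big(|\widehat\varphi|^2-\frac1n\Big)w\,dt-D(h).
$$
Under (C3), $w(1/h)\le CnhV$ for $h\le1$. Therefore the bounds on $E_1$ and $E_2$ in the proof of Lemma A.4 hold for every $\chi\in C^1[0,1]$ with $\chi(1)=0$, $|\chi|\le Cu^4$ and $|\chi'|\le Cu^3$. Likewise (A.5) holds with $\kappa^2$ replaced by the indicator of $[0,1]$.

Since $\kappa''(1)=0$, this covers $\chi=\psi_c$ and $\chi=u\psi_c'$, as well as the terms with the factor $(n-1)^{-1}$. Thus Lemma A.4 holds with $(Q,S,\widetilde D)$ replaced by $(\mathrm{CV},\partial B,D)$. The argument above then applies with $\psi_c$ in place of $\psi$. □

### A.5 Proof of Theorem 4

Integrate the first bound of Lemma A.4 with respect to $dh/h$. Since $D=-\partial V$ and $\int_0^hA(s)\,ds/s\le CB(h)$, we obtain, uniformly in $h,h'\le\delta_n$,
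$$
|Q(h)-Q(h')-\widetilde N(h)+\widetilde N(h')|\le o_P(1)\{N(h)+N(h')\}.
$$
As $N\le6\widetilde N$, it follows that, uniformly in the same range,
$$
Q(h)\le Q(h')\quad\Longrightarrow\quad\widetilde N(h)\le\{1+o_P(1)\}\widetilde N(h'). \tag{A.11}
$$
Take $h'=h_n$ and use Lemma A.1. Every $h\le\delta_n$ with $Q(h)\le Q(h_n)$ then satisfies
$$
\mathrm{MISE}(h)\le6\widetilde N(h)\le\{6+o_P(1)\}N(h_n)=\{6+o_P(1)\}\mathrm{MISE}(h_n). \tag{A.12}
$$
Together with Lemma A.5, this proves (i).

For (ii), the assumption forces $g_0\to0$, so we may suppose that $g_0\le\delta_n$. On $(0,g_0]$ we have $D\ge V(g_0)\ge c$ and $S+A\le CB(g_0)\to0$. By Lemma A.4, with probability tending to one $Q'<0$ on this interval, so that $g_0\le h_-$. Write $\widehat h=\widehat h(g_0)$, and distinguish two cases.

If $h_n\le\widehat h$, then $Q(\widehat h)\le Q(h_n)$ by Theorem 1(iii). So (A.12) applies, and $6\le1+9C_K/7$.

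If $h_n>\widehat h$, we use $Q'(\widehat h)=0$. At $\widehat h$, Lemmas A.1 and A.4 give
$$
\tfrac79D\le\widetilde D\le C_KB+o_P(1)(D+B).
$$
Hence $V(\widehat h)\le D(\widehat h)\le\{9C_K/7+o_P(1)\}B(\widehat h)$. The claim follows because $\mathrm{MISE}(\widehat h)\le V(\widehat h)+B(\widehat h)$ and $B(\widehat h)\le B(h_n)\le\mathrm{MISE}(h_n)$. □

### A.6 Proof of Theorem 5

Let $f_0$ be the density with characteristic function $(1-|t|)_+$. Put $T_j=4^{j!}$ and
$$
f_X(x)=f_0(x)\Big\{1+\sum_{j\ge2}T_{j-1}^{-2}\cos(T_jx)\Big\}.
$$
This is a bounded continuous density. On $(0,\infty)$, the measure $\pi^{-1}|\varphi_X|^2dt$ consists of three parts:

- a part of bounded mass on $[0,T_{j-1}+1]$, where $T_{j-1}=T_j^{1/j}$;
- a part of mass $m_j=T_{j-1}^{-4}/(6\pi)=T_j^{-o(1)}$ on $[T_j-1,T_j+1]$;
- a remainder of mass $O(T_j^{-4})$ at higher frequencies.

In particular,
$$
\mathrm{MISE}(h)\ge B(h)\ge m_j\qquad\text{for }h\ge2/T_j. \tag{A.13}
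$$

*Proof of statement (i).* Let $r=2\beta+1$ and fix a small $\varepsilon>0$. Take $n=\lfloor T_j^{r+4-\varepsilon}\rfloor$ and $g=2/T_j$. For large $j$ we have $g\le n^{-1/(r+4)}$.

Let $h\le g$. In $hM_1(h;g)$, use $|\widehat\varphi|^2\le2|\varphi_Y|^2+2|\xi|^2/n$. The factor $\kappa^2(gt)$ removes all frequencies above $T_j/2$, so the term with $\varphi_Y$ is $O(g^4T_{j-1}^4+n^{-1})$.

In the term with $\xi$, use $\kappa(gt)\le\kappa(ht)$. By (A.4) and the bound used in (A.5), this term is at most
$$
2\{D(h)-\widetilde D(h)\}+o_P(1)D(h)\le\{4/9+o_P(1)\}D(h).
$$
Since $D(h)\ge D(g)\ge cT_j^{-4+\varepsilon}$ and $n^{-1}\le ChD(h)$, we obtain
$$
hM_1(h;g)\le-\{5/9-o_P(1)\}D(h)\qquad\text{uniformly in }h\le g .
$$
So $\tau(g)\ge g$ with probability tending to one. As $\tau$ is nondecreasing, $\widehat h(g_0)\ge g$ for every $g_0\ge g$, and (A.13) applies.

On the other hand, let $\lambda=(4-\varepsilon)/(r+4)$. At $h=T_j^{-1-\lambda}$, both $V$ and $B$ are $O(T_j^{-4\lambda})$. Therefore
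$$
\mathcal L\{\widehat h(g_0)\}\ge T_j^{4\lambda-o(1)}=n^{4\lambda/(r+4-\varepsilon)-o(1)}.
$$
The exponent $4\lambda/(r+4-\varepsilon)$ tends to $16/(r+4)^2$ as $\varepsilon\to0$.

*Proof of statement (ii).* For small $\varepsilon>0$, let $u_2=\varepsilon^{5/2}$ and $u_1=(1-\varepsilon)u_2$. Choose a kernel satisfying Condition B with
$$
\kappa(u_1)\ge1-\varepsilon,\qquad \kappa(u_2)\le\varepsilon,\qquad \kappa(1/2)\ge\varepsilon/2 .
$$
Then $\int G(\kappa)\le u_2/6+\varepsilon^3$ and $\int\kappa^2\ge\varepsilon^2/8$. Hence $\rho_0=1-O(\varepsilon^{1/2})$.

Put $v_0=(1+\varepsilon)u_2/(6\rho_0)$ and $n=\lfloor R(K)T_j/(v_0m_j)\rfloor$. Write $u=hT_j$. Uniformly in $h\le T_j^{-1/2}$,
$$
\frac{\widetilde N(h)}{m_j}=\{1+o(1)\}\frac{\rho_0v_0}u+b\{\kappa(u)\}+o(1),\qquad
\frac{N(h)}{m_j}=\{1+o(1)\}\frac{v_0}u+\{1-\kappa(u)\}^2+o(1).
$$
At $h'=T_j^{-1/2}$, the first expression tends to $1/6$. For $u\le u_2$, it is at least $(1+\varepsilon)/6-o(1)$. For $u_2\le u\le2$, it is at least $u_2/12+1/6-\varepsilon^3-o(1)$. When $\varepsilon$ is small, both lower bounds exceed $1/6$ by a fixed amount.

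By (A.11), with $\delta_n$ enlarged so that $h'\le\delta_n$, it follows that $\widehat h_Q>2/T_j$ with probability tending to one. Then $\mathrm{MISE}(\widehat h_Q)\ge m_j$ by (A.13). Taking $u=u_1$ in the second expression gives
$$
\mathrm{MISE}(h_n)\le m_j\{v_0/u_1+\varepsilon^2+o(1)\}.
$$
Since $v_0/u_1+\varepsilon^2\to1/6$ as $\varepsilon\to0$, the proof is complete. □
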